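# Exact Minimax Risk for Estimation of Circular Densities with Outliers, Discontinuities and Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a sample on the circle comes from an unknown density, except for a proportion $\epsilon\to0$ of arbitrary outliers. Basu and Sengupta showed that their Fourier spline has mean integrated squared error (MISE) of order $n^{-4/5}$ when the density is smooth and there are no outliers. We find the minimax MISE in the presence of outliers, up to a factor $1+o(1)$. For densities bounded by $M$ with discontinuities and edges at unknown places, it is Pinsker's risk plus $M\epsilon$. For smooth densities the cost of the outliers is smaller, and is given by an extremal problem related to Nash's inequality. We solve this problem explicitly for one derivative and bound its value for two. In the smooth case, every linear Fourier filter is strictly suboptimal once the number of outliers reaches the order $\sqrt n$.

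## 1 Introduction

Let $X_1,\dots,X_n$ be independent points on the circle $\mathbb T=\mathbb R/\mathbb Z$ with common law $(1-\epsilon)f+\epsilon G$, and let $P_n$ be their empirical distribution. The density $f$ is to be estimated. The outlier distribution $G$ is arbitrary, as in Huber [10].

Write $\mu_k=\int e^{-2\pi ikx}d\mu(x)$, let $\|\cdot\|$ be the $L^2$ norm, and let $D^s$ multiply $\mu_k$ by $|2\pi k|^s$. Fix $Q>0$. We consider two classes.

- For real $s>1/2$, the *smooth class* $\mathcal F$ consists of the densities with $\|D^sf\|^2\le Q$.
- For integers $s\ge1$, $J\ge4$ and real $M>1$, the *class with local features* $\mathcal G$ consists of the densities $f\le M$ with the following property. The circle can be cut at no more than $J$ points so that $f\in H^s$ on each arc, and the piecewise derivative $f^{[s]}$ satisfies $\|f^{[s]}\|^2\le Q$. The cuts are unknown and need not be separated.

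For either class $\mathcal H$, the minimax MISE is
$$\mathcal R_n(\mathcal H,\epsilon)=\inf_{\hat f}\ \sup_{f\in\mathcal H,\ G}\ \mathbb E\|\hat f-f\|^2 .$$

### 1.1 The Fourier Spline

Basu and Sengupta [1] show that penalizing $\int f''^2$ multiplies the empirical Fourier coefficients by $1/(1+\lambda k^4)$. Their Theorem 4 gives the rate $n^{-4/5}$ for a smooth density and $\epsilon=0$. Their motivating model also has discontinuities, edges and discrete outliers. For that model they give a procedure and simulations, but no risk bound.

### 1.2 Orthogonal Series and Exact Constants

Following Pinsker [15], Efromovich and Pinsker [7] showed that $\mathcal R_n(\mathcal F,0)\sim\Pi n^{-2s/(2s+1)}$, where
$$\Pi=\{(2s+1)Q\}^{\frac1{2s+1}}\Big\{\frac{s}{\pi(s+1)}\Big\}^{\frac{2s}{2s+1}} .$$
Oudshoorn [14] proved that finitely many jumps do not change this constant in Gaussian white noise. Neither result allows outliers.

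### 1.3 Estimation with Outliers

Rates under contamination were found by Chen, Gao and Ren [4] for total variation loss, and by Liu and Gao [13] for pointwise loss. The closest work is that of Uppal, Singh and Póczos [17]. For squared $L^2$ error on $\mathcal F$, their results give the order $n^{-2s/(2s+1)}+\epsilon^{4s/(2s+1)}$ up to logarithms, and linear estimators attain it. See also Li, Berrett and Yu [12]. These results do not identify constants, and the smoothness condition in [17] excludes discontinuities.

### 1.4 Focus on the Exact Risk

Our main result, Theorem 3, says that for every sequence $\epsilon=\epsilon_n\to0$,
$$\mathcal R_n(\mathcal G,\epsilon)\sim\Pi\,n^{-\frac{2s}{2s+1}}+M\epsilon,\tag{1}$$
$$\mathcal R_n(\mathcal F,\epsilon)\sim\Pi\Big(\frac1n+\kappa_s\epsilon^2\Big)^{\frac{2s}{2s+1}}.\tag{2}$$
In the setting of [1], where $s=2$ and both local features and outliers occur, the exact risk is therefore
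$$(5Q)^{1/5}\Big(\frac2{3\pi n}\Big)^{4/5}+M\epsilon .$$
The constant $\kappa_s$ is defined in Section 2.1. We show that $\kappa_1=3/2$ and $1.006\le\kappa_2\le1.246$.

The estimator is the centre of the smallest ball containing all densities whose residuals look like noise. Residual tests for densities were used by Davies and Kovac [5]. The use of a deterministic recovery problem to obtain an exact statistical constant follows Donoho [6]. The main new step is Lemma 3, which separates sampling error from contamination without losing a constant.

Sections 2 and 3 prove the upper bounds for the two classes, and Section 4 proves the matching lower bounds. Section 5 evaluates $\kappa_s$ and compares with the Fourier spline. Sections 6 and 7 contain discussions and the conclusion.

## 2 Smooth Density Estimation with Outliers

We use auxiliary random elements $v$ that take finitely many values. For these, $\bar v=Ev$, $\tilde v=v-\bar v$ and $\operatorname{Var}v=E\|\tilde v\|^2$, and $\max$ runs over the values. The symbols $\mathbb E$ and $\mathbb P$ refer to the sample. All $O$ and $o$ terms are uniform in $f$, $G$, the data and the auxiliary laws.

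### 2.1 An Extremal Problem on the Line

On $\mathbb R$, let $D^s$ multiply $\hat u(\xi)=\int e^{-i\xi x}u(x)\,dx$ by $|\xi|^s$. A *configuration* consists of a fixed real $y\in C_c^\infty(\mathbb R)$ and a finitely valued random $u\in C_c^\infty(\mathbb R)$ with $u\ge0$ and $\int u\le1$. One may think of $y$ as the observed law and of $u$ as its possible contaminating parts. Define
$$B_s=\sup_{(y,u)}\big\{\operatorname{Var}u-\max\|D^s(y-u)\|^2\big\},\qquad \kappa_s=B_s/c_s,$$
where
$$c_s=\frac1{2\pi}\int(1-|\xi|^s)_+^2\,d\xi=\frac{2s^2}{\pi(s+1)(2s+1)}.$$
Put $q(w)=\|w\|^2-\|D^sw\|^2$. Let $A_s$ be the supremum of $q(\phi)$ over compactly supported $\phi\in H^s(\mathbb R)$ with $\phi\ge0$ and $\int\phi\le1$. By mollification, smooth $\phi$ suffice.

**Proposition 1.** $0<A_s\le B_s\le\bar B_s:=\dfrac{2s}{\pi(2s+1)}$.

*Proof.* The dilation $\phi\mapsto\lambda\phi(\lambda\,\cdot)$ preserves mass. It multiplies $\|\phi\|^2$ by $\lambda$ and $\|D^s\phi\|^2$ by $\lambda^{2s+1}$, so small $\lambda$ gives $A_s>0$.

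Next take $y=0$ and let $u$ be uniform on $N$ disjoint translates of $\phi$. Then $\operatorname{Var}u=(1-1/N)\|\phi\|^2$, and hence $B_s\ge A_s$.

Finally, $\max\|D^s(y-u)\|^2\ge\operatorname{Var}(D^su)$. So for independent copies $u_1,u_2$ of $u$,
$$\operatorname{Var}u-\max\|D^s(y-u)\|^2\le\tfrac12Eq(u_1-u_2)=\frac1{2\pi}\int(1-|\xi|^{2s})\operatorname{Var}\hat u(\xi)\,d\xi.\tag{3}$$
Since $|\hat u|\le1$, this is at most $\bar B_s$. ∎

### 2.2 The Estimator

Set
$$h=\Big(\frac{c_s/n+B_s\epsilon^2}{2sQ}\Big)^{\frac1{2s+1}},\qquad T=Qh^{2s},\qquad r=T+\frac{c_s}{nh}+\frac{B_s\epsilon^2}h=(2s+1)T.\tag{4}$$
Then $r$ is the right side of (2), and $1/n+\epsilon^2\asymp h^{2s+1}$. Let $\Lambda=\log(1/h)$ and $\epsilon_1=\epsilon+\epsilon/\Lambda+\Lambda^4/n$. We have
$$\epsilon_1=O(h^{s+1/2}),\qquad \epsilon_1^2/h=\epsilon^2/h+o(T),\qquad \epsilon_1=\epsilon+o(T+\epsilon).$$

We use the Fourier multipliers
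$$a_k=|2\pi hk|^s,\qquad K_k=(1-a_k)_+,\qquad L_k=(1-|2\pi hk|/\Lambda)_+,\qquad H_k=(1-L_k^2)^{1/2}.$$
Here $K$ is Pinsker's filter. The operator $L$ is convolution with a periodized Fejér kernel, so it preserves positivity and mass. Considering $|2\pi hk|\le\sqrt\Lambda$ and its complement separately gives
$$\|Hw\|^2\le2\Lambda^{-1/2}\|w\|^2+\Lambda^{-s}\|aw\|^2.\tag{5}$$
Let $\mathcal M$ consist of the six multipliers $a^iK^jL^2$ with integers $i,j\ge0$ and $i+j\le2$.

For a candidate density $f$ and a set $S\subset\{1,\dots,n\}$ of suspected outliers, write
$$P_n=(1-\epsilon)f+u+e,\qquad u=\frac1n\sum_{i\in S}\delta_{X_i}.\tag{6}$$
In this section $f^\circ$ simply means $f$. Call $f\in\mathcal F$ *feasible* if, for some $S$ with $|S|\le n\epsilon_1$, the residual $e$ passes the following tests for every $m\in\mathcal M$:

- **(T1)** $\|me\|_\infty<h^{s-1/4}$;
- **(T2)** $\big|\langle me,e\rangle-\frac{1-\epsilon}n\sum_km_k\big|<h^{2s+1/4}$;
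- **(T3)** $|\langle me,af^\circ\rangle|<h^{2s+1/4}$.

Let $\mathcal C$ be the feasible set. The estimator $\hat f$ minimizes $\sup_{f\in\mathcal C}\|f-c\|^2$ over $c$ in the closed convex hull of the class, which is compact in $L^2$. If $\mathcal C$ is empty, put $\hat f=1$. The minimizer is unique by strong convexity. It is measurable because $\mathcal C$ is relatively open, so the supremum can be restricted to a fixed countable dense subset of the class.

The function $E\|f-c\|^2$ is affine in the law of $f$, and it is continuous and convex in $c$. The minimax theorem [8] therefore gives
$$\sup_{f\in\mathcal C}\|f-\hat f\|^2=\sup\{\operatorname{Var}f:\ f\text{ takes finitely many values, all in }\mathcal C\}.\tag{7}$$

**Lemma 1.** *Let $f$ be the true density, bounded by a fixed constant, and let $f^\circ$ be any nonrandom function with $\|D^sf^\circ\|^2\le Q$. Let $S$ index the observations drawn from $G$. With probability $1-o(T)$, we have $|S|\le n\epsilon_1$ and (T1)–(T3) hold.*

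*Proof.* Bernstein's inequality gives $\mathbb P(|S|>n\epsilon_1)\le e^{-c\Lambda^3}$. We may write
$$e=\frac1n\sum_i\{b_i\delta_{Z_i}-(1-\epsilon)f\},$$
with independent $Z_i\sim f$ and $b_i\sim\text{Bernoulli}(1-\epsilon)$. Bernstein's inequality also gives
$$\mathbb P(|\langle e,\psi\rangle|\ge t)\le2\exp\{-cnt^2/(\|\psi\|^2+t\|\psi\|_\infty)\}.\tag{8}$$
Each $m\in\mathcal M$ satisfies $0\le m_k\le\Lambda^{2s}$ and vanishes for $|k|>\Lambda/h$. Put $\Gamma=\Lambda^{4s+1}$, and recall that $n\ge ch^{-2s-1}$.

For (T1), the sup norm of the trigonometric polynomial $me$ is at most twice its maximum on a grid of $O(\Lambda/h)$ points. At each grid point, (8) applies with $\|\psi\|^2+\|\psi\|_\infty\le C\Gamma/h$. For (T3), the function $\psi=maf^\circ$ has $\|\psi\|^2\le\Gamma T$ and $\|\psi\|_\infty\le C\Gamma h^{s-1/2}$. In both cases the bound (8) is at most $2\exp(-ch^{-1/2}/\Gamma)$.

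For (T2), we use Talagrand's inequality in the form of Klein and Rio [11]. Let $W$ be the norm of the average of $n$ i.i.d. centred Euclidean vectors. If they have norm at most $b$ and variance at most $v$ in every unit direction, then
$$\mathbb P(|W-\mathbb EW|\ge t)\le2\exp\{-nt^2/(2v+4b\,\mathbb EW+3bt)\}.$$
For $W=\|m^{1/2}e\|$ we have $b\le C\sqrt{\Gamma/h}$, $v\le C\Gamma$ and
$$\mathbb EW^2=\frac{1-\epsilon}n\sum_km_k+O(\Gamma/n)=O(\Gamma h^{2s}).$$
So $|W-\mathbb EW|\le h^{s+1/3}$ outside an event of probability $2\exp(-ch^{-1/3}/\Gamma)$. As $W\le b$, the variance of $W$ is $O(h^{2s+2/3})$. Outside that event, $|W^2-\mathbb EW^2|\le C\Gamma h^{2s+1/3}$, which proves (T2). ∎

### 2.3 Bounding the Mean Integrated Squared Error

By (7), what remains is a deterministic bound on a variance. We first carry the definition of $B_s$ over to the circle.

**Lemma 2.** *Let $y$ be smooth on $\mathbb T$, and let $u$ take finitely many smooth nonnegative values of mass at most $\epsilon_1$. If $t=\max\|a(y-u)\|^2=O(T)$, then*
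$$\operatorname{Var}u\le t+B_s\epsilon^2/h+o(T).$$

*Proof.* Delete from $y$ its coefficients with $|k|\le h^{-1/2}$, and put $w=y-u$. At these frequencies $|w_k|\le\epsilon_1$, so they contribute $O(h^{s+1/2})$ to $\|w\|^2+\|D^sw\|^2$. It follows that
$$\|D^sw\|^2\le th^{-2s}+o(1),\qquad\|w\|=o(1).$$

Fix $\delta>0$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\delta$. Averaging over rotations shows that, after a common rotation of $y$ and $u$, we have $\operatorname{Var}(\chi u)\ge(1-\delta)\operatorname{Var}u$.

On the line, $D^s(\chi w)-\chi D^sw$ has Fourier transform
$$\sum_kw_k\big(|\xi|^s-|2\pi k|^s\big)\hat\chi(\xi-2\pi k).$$
For every $\gamma>0$ we have $\big||\xi|^s-|\eta|^s\big|\le\gamma|\eta|^s+C_\gamma|\xi-\eta|^s$. Since $\hat\chi$ decays rapidly, Schur's test bounds the norm of this commutator by $C_\chi(\gamma\|D^sw\|+C_\gamma\|w\|)$. As $\gamma$ is arbitrary, $\|D^s(\chi w)\|^2\le th^{-2s}+o(1)$.

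Now apply the definition of $B_s$ to $(h/\epsilon_1)(\chi y)(h\,\cdot)$ and $(h/\epsilon_1)(\chi u)(h\,\cdot)$. This gives
$$\operatorname{Var}(\chi u)\le h^{2s}\max\|D^s(\chi w)\|^2+B_s\epsilon_1^2/h\le t+B_s\epsilon^2/h+o(T).$$
Let $\delta\to0$. ∎

**Lemma 3.** *Let $(g,u,e)$ take finitely many values, with $P=g+u+e$ nonrandom. Suppose that for each value, $u$ is a positive measure of mass at most $\epsilon_1$, the measure $e$ passes (T1) and (T2), and*
$$\|aLg\|^2\le T+o(T),\qquad\langle aL^2e,ag\rangle=o(T),\qquad\langle KL^2e,ag\rangle=o(T).\tag{9}$$
*Then $\operatorname{Var}(Lg)\le r+o(T)$.*

*Proof.* Write $\approx$ for equality up to $o(T)$. By (T1), for $m\in\mathcal M$, any value of $e$ and any value of $u$,
$$|\langle me,u\rangle|\le\epsilon_1h^{s-1/4}\approx0.\tag{10}$$
The same then holds for their means and centred versions. Since $\tilde g=-\tilde u-\tilde e$,
$$\operatorname{Var}(Lg)\approx\operatorname{Var}(Lu)+\operatorname{Var}(Le),\qquad\operatorname{Var}(aLg)\approx\operatorname{Var}(aLu)+\operatorname{Var}(aLe).\tag{11}$$

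Define
$$z=aL(g+e)-(a+K)L\bar e.$$
Expanding the square and using $g+e=P-u$ gives
$$\|z\|^2-\|aLg\|^2=2\langle aL^2e,ag\rangle+\|aLe\|^2-2\langle(a^2+aK)L^2\bar e,\,P-u\rangle+\|(a+K)L\bar e\|^2.$$
By (9), (T2) and (10), the right side is within $o(T)$ of a nonrandom number. So every value of it is within $o(T)$ of its mean.

We compute that mean. We have $\tilde z=-aL\tilde u$ and $\bar z=aL\bar g-KL\bar e$. By (11),
$$E\|z\|^2-E\|aLg\|^2\approx-\operatorname{Var}(aLe)-2\langle aKL^2\bar e,\bar g\rangle+\|KL\bar e\|^2.$$
Averaging the last condition in (9) and using (10) gives
$$\langle aKL^2\bar e,\bar g\rangle\approx-E\langle aKL^2\tilde e,\tilde g\rangle\approx E\langle aKL^2\tilde e,\tilde e\rangle.$$
Also $\|KL\bar e\|^2=E\|KLe\|^2-\operatorname{Var}(KLe)$. The three quadratic terms in $\tilde e$ form a square, so
$$E\|z\|^2-E\|aLg\|^2\approx E\|KLe\|^2-\operatorname{Var}\{(a+K)Le\}.$$
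Now $a+K\ge1$ and $\sum_kK_k^2\sim c_s/h$. By (T2) and (9),
$$\max\|z\|^2\le T+\frac{c_s}{nh}-\operatorname{Var}(Le)+o(T).\tag{12}$$

Finally, $z+aLu$ is a nonrandom trigonometric polynomial. Apart from its constant term, it equals $ay$ for some nonrandom trigonometric polynomial $y$. Hence $\|a(y-Lu)\|\le\|z\|$. Lemma 2, applied to $Lu$, and (12) give $\operatorname{Var}(Lu)+\operatorname{Var}(Le)\le r+o(T)$. The result follows from (11). ∎

**Theorem 1.** $\displaystyle\sup_{f\in\mathcal F,\,G}\mathbb E\|\hat f-f\|^2\le(1+o(1))\,r$.

*Proof.* Let $f$ take finitely many feasible values. Choose a decomposition (6) that passes the tests for each value, and put $g=(1-\epsilon)f$. Condition (9) follows from $\|ag\|^2\le T$ and (T3). Lemma 3 and (5) give
$$\operatorname{Var}g=\operatorname{Var}(Lg)+\operatorname{Var}(Hg)\le r+o(T)+o(\operatorname{Var}g).$$
So the right side of (7) is at most $(1+o(1))r$.

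Since $s>1/2$, the class $\mathcal F$ is uniformly bounded. By Lemma 1, the true density is feasible outside an event of probability $o(T)$, and on that event the loss is bounded. ∎

**Remark.** The estimate $\hat f$ is always a probability density, so its Fourier coefficients form a nonnegative definite sequence. The Fourier spline lacks this property [1, Section 7.1].

## 3 Estimation in the Presence of Local Features

### 3.1 An Additional Test

For $f\in\mathcal G$, let $f^\circ$ be the periodic function of mean zero whose $s$-th derivative is $f^{[s]}-\int f^{[s]}$. Then $\|D^sf^\circ\|^2\le Q$.

The class $\mathcal G$ is compact in $L^2$, and each coefficient of $f^\circ$ is continuous on it. Indeed, any sequence has a subsequence along which the cuts converge, $f^{[s]}$ converges weakly, and $f$ converges locally uniformly away from the limiting cuts.

Put $\tau=(\log n)^2/n$, which is $o(T)$. Define feasibility and $\hat f$ as in Section 2.2, with $\mathcal G$ in place of $\mathcal F$ and one more test:

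- **(T4)** $\sup_I|e(I)|/(\sqrt{\tau|I|}+\tau)<1$, where $I$ runs over all arcs.

The true density is still feasible with probability $1-o(T)$. Lemma 1 covers (T1)–(T3). For (T4), apply (8) with $t=(\sqrt{\tau|I|}+\tau)/4$ to the $O(n^2)$ arcs with endpoints in $n^{-1}\mathbb Z$. Each failure probability is at most $2e^{-c\log^2n}$. Any other arc lies between two such arcs whose lengths differ by at most $2/n$, which costs an additional $2M/n=o(\tau)$.

### 3.2 Discontinuities and Edges

The next lemma shows that disagreement about local features affects only the high frequencies, and bounds its cost there.

**Lemma 4.** *Let $f_1,f_2\in\mathcal G$ be feasible. Put $w=(1-\epsilon)(f_1-f_2)$ and $w^\circ=(1-\epsilon)(f_1^\circ-f_2^\circ)$.*

*(a) $\|Hw\|^2\le2M\epsilon+o(T+\epsilon+\|w\|^2)$.*

*(b) If $\epsilon\le n^{-3/5}$, then $\|aL(w-w^\circ)\|=O(h^{s+c})$ for some $c>0$.*

*Proof.* By (6), $w=u_2-u_1+e_2-e_1$. Also $|w|\le M$ and $\|w^{[s]}\|\le2\sqrt Q$. Let $Z$ be the set of cuts of $f_1$ and $f_2$, and put
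$$\ell=\tau^{1/(2s)}+\epsilon_1^{2/(2s+1)}.$$

Consider an open arc $I$ that avoids $Z$ and has $|I|\le\ell$. Let $p_I$ be the $L^2(I)$ projection of $w$ on polynomials of degree less than $s$. Norms of $p_I$ are taken on $I$. Taylor's formula and the equivalence of norms on polynomials give
$$|(w-p_I)^{(j)}|\le C|I|^{s-j-1/2}\quad(0\le j<s),\qquad|I|\,\|p_I\|_\infty^2\le C\|p_I\|^2.\tag{13}$$
The total variation of $p_I$ is at most $C\|p_I\|_\infty$. So (T4) and integration by parts yield
$$\|p_I\|^2=\int_Ip_Iw\le\|p_I\|_\infty\big\{(u_1+u_2)(I)+C\sqrt{\tau|I|}+C\tau\big\}.\tag{14}$$
The expression in braces is at most $C\ell^{s+1/2}$. Hence $|I|\,\|p_I\|_\infty\le C\ell^{s+1/2}$, and (13) gives
$$\int_I|w|\le C\ell^{s+1/2},\qquad\text{and}\qquad|w^{(j)}|\le C\ell^{s-j-1/2}\ \text{ on }I\text{ if }|I|=\ell,\ j<s.\tag{15}$$

Let $N$ be the $2\ell$-neighbourhood of $Z$. Up to finitely many points, it is a disjoint union of $O(1)$ arcs $I$ as above. Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le C\ell^{-j}$ for $j\le s$, which vanishes within distance $\ell$ of $Z$ and equals one off $N$. Then $\chi w\in H^s(\mathbb T)$, and $d=(\chi w)^{(s)}-w^{[s]}$ vanishes off $N$. By (15) and Leibniz's rule,
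$$\|d\|\le C,\qquad\|d\|_1\le C\sqrt\ell,\qquad\|(1-\chi)w\|_1\le C\ell^{s+1/2}.\tag{16}$$

(a) By (13), $\|p_I\|_\infty\le M+o(1)$. Summing (14) over the arcs of $N$ shows that $V=\sum_I\|p_I\|^2$ satisfies
$$V\le(2M+o(1))\epsilon_1+C\sqrt{V\tau}+C\tau.$$
Therefore $V\le2M\epsilon+o(T+\epsilon)$. Since $\ell^{2s}\le C(\tau+\epsilon_1^{4s/(2s+1)})=o(T+\epsilon)$,
$$\|(1-\chi)w\|^2\le V+C\ell^{2s}\le2M\epsilon+o(T+\epsilon).$$
By (5) and (16), $\|H(\chi w)\|^2=o(T+\|w\|^2)$. The triangle inequality proves (a).

(b) Here $h\asymp n^{-1/(2s+1)}$, so $\Lambda\ell/h=O(h^{2c})$ for some $c>0$. For $0<|k|\le\Lambda/h$, (16) gives
$$|2\pi k|^s\,|(w-w^\circ)_k|\le|d_k|+C|k|^s\ell^{s+1/2}\le C\sqrt\ell.$$
Thus $\|aL(w-w^\circ)\|^2\le Ch^{2s}\Lambda\ell/h$. ∎

**Theorem 2.** $\displaystyle\sup_{f\in\mathcal G,\,G}\mathbb E\|\hat f-f\|^2\le(1+o(1))\big(\Pi n^{-2s/(2s+1)}+M\epsilon\big)$.

*Proof.* Let $f$ take finitely many feasible values, and put $F=(1-\epsilon)f$. Applying Lemma 4(a) to two independent copies gives
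$$\operatorname{Var}(HF)\le M\epsilon+o(T+\epsilon+\operatorname{Var}F).$$
We claim that $\operatorname{Var}(LF)\le r+o(T+\epsilon)$.

Suppose first that $\epsilon>n^{-3/5}$. Then $T=O(\epsilon^{10/9})$. By (6) and (T2),
$$\operatorname{Var}(LF)\le\max\|Lu+Le\|^2=O(\Lambda T)=o(\epsilon).$$

Suppose now that $\epsilon\le n^{-3/5}$. Fix one value $f_2$ of $f$, and put $g=F-(1-\epsilon)(f_2-f_2^\circ)$. Then $g+u+e$ is nonrandom. In the notation of Lemma 4 with $f_1=f$, we have $g=(1-\epsilon)f^\circ+(w-w^\circ)$. By (T2), both $\|aLe\|$ and $\|KLe\|$ are $O(\Lambda^{s+1/2}h^s)$. So (T3), Lemma 4(b) and the Cauchy–Schwarz inequality give (9). Lemma 3 proves the claim.

It follows that $\operatorname{Var}f\le(1+o(1))(r+M\epsilon)$. Moreover,
$$r\le\Pi n^{-2s/(2s+1)}+O(\epsilon^{4s/(2s+1)}),$$
and the last term is $o(\epsilon)$. We conclude from (7), as in Theorem 1. ∎

## 4 The Overall Minimax Risk

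**Theorem 3.** *For every sequence $\epsilon\to0$, relations (1) and (2) hold, and the estimators above attain them. They remain true if $G$ is restricted to discrete distributions.*

*Proof.* Only the lower bounds remain. We build a prior under which the data carry no information about $G$. The sampling error is handled by the van Trees method, as in Belitser and Levit [2].

*Step 1: a general bound.* Fix a small $\delta>0$, and let $h\to0$ satisfy $1/n=O(h^{2s+1})$. Let $\varphi_j$ run over $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$ with $\delta\le2\pi hk\le1-\delta$. Write $a_j$ for the corresponding $a_k$. Put
$$\theta=\sum_j\rho_j\zeta_j\varphi_j,\qquad\rho_j^2=\frac{1-a_j}{na_j}.$$
The $\zeta_j$ are i.i.d. with a smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\delta$. Then $\|\theta\|_\infty=O(h^{s-1/2})\to0$. By Riemann sums, for some $\gamma_\delta>0$ and all large $n$,
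$$E\|a\theta\|^2=\frac1n\sum_ja_j(1-a_j)\le(1-\gamma_\delta)\frac{c_s}{2s\,nh}.\tag{17}$$

Let $p_0\ge1-C\delta$ be a nonrandom density, where $C$ does not depend on $\delta$. Let $G$ be a random density independent of $\theta$. Draw the sample from $p_0+\theta$, and put
$$f=\frac{p_0+\theta-\epsilon G}{1-\epsilon}.$$
The sampling law is then $(1-\epsilon)f+\epsilon G$. Since $G$ is independent of $(\theta,X_1,\dots,X_n)$, the Bayes risk for $f$ is at least $\epsilon^2\operatorname{Var}G$ plus the Bayes risk for $\theta$.

The van Trees inequality [9] bounds the Bayes risk of a coordinate below by the reciprocal of the sum of its prior information and its mean sample information. Here these are at most $(1+\delta)/\rho_j^2$ and $n(1+C\delta)$, after enlarging $C$. Note that $(n+\rho_j^{-2})^{-1}=(1-a_j)/n$. Summing over $j$, the Bayes risk for $f$ is at least
$$\epsilon^2\operatorname{Var}G+(1-C\delta)\,\frac{2s+1}{2s}\,\frac{c_s}{nh}.\tag{18}$$

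In both constructions below, $f$ is bounded and belongs to the class with prior probability $1-O(e^{-c/h})$. Projecting an estimator on the closed convex hull of the class does not increase its risk, and makes its loss bounded. So (18) bounds the minimax risk below, up to $O(e^{-c/h})$.

*Step 2: local features.* Take $h$ from (4) with $\epsilon=0$, and assume $M-2\delta>1$. Let $p_0$ equal $M-\delta$ on an arc $I_0$ of length $\delta$, and be constant elsewhere. Choose $\lceil1/\delta\rceil$ disjoint subarcs of $I_0$, each of length $\epsilon/(M-2\delta)$. Let $G$ be uniform on one of them, selected at random. (If $\epsilon=0$, take $G=1$.) Then
$$\epsilon^2\operatorname{Var}G\ge(1-\delta)(M-2\delta)\epsilon.$$

For large $n$ we have $0\le f\le M$. The function $f$ has at most four cuts, and $f^{[s]}=\theta^{(s)}/(1-\epsilon)$. The quantity $\|a\theta\|^2$ is a sum of $O(1/h)$ independent terms, each of size $O(hT)$. By (17) and Hoeffding's inequality, $f\in\mathcal G$ with probability $1-O(e^{-c/h})$. Letting $\delta\to0$ in (18) proves (1).

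*Step 3: smooth densities.* Take $h$ from (4). Choose a configuration of value at least $(1-\delta)B_s$, and dilate it to maximize its value, as in Proposition 1. If the resulting value is $b\le B_s$, its two terms are $(2s+1)b/(2s)$ and $b/(2s)$. Multiplying $y$ and $u$ by $\sqrt{1-\delta}$, we obtain
$$\max\|D^s(y-u)\|^2\le(1-\delta)\frac{B_s}{2s},\qquad\operatorname{Var}u\ge(1-2\delta)\frac{2s+1}{2s}B_s.$$

Let $Y$ and $U$ be the periodizations of $h^{-1}y(\cdot/h)$ and $h^{-1}u(\cdot/h)$. Set
$$p_0=1+\epsilon\Big(Y-\int Y\Big),\qquad G=1+U-\int U.$$
Then $G$ is a density and $\operatorname{Var}G\ge h^{-1}\operatorname{Var}u-1$. Since $\epsilon/h\to0$, both $p_0$ and $f$ tend uniformly to one.

Put $w=\epsilon(Y-U)$, so that $(1-\epsilon)af=a(\theta+w)$. We have $w_k=\epsilon(\hat y-\hat u)(2\pi hk)$. Hence
$$\|aw\|^2\le(1-\delta+o(1))\frac{B_s\epsilon^2}{2sh}.$$
Given $u$, the mean of $\|a(\theta+w)\|^2$ is therefore at most $(1-c)T$, by (4) and (17). Also $\|a(\theta+w)\|^2-\|aw\|^2$ is a sum of $O(1/h)$ independent terms of size $O(1/n+\epsilon^2)=O(hT)$. By Hoeffding's inequality, $f\in\mathcal F$ with probability $1-O(e^{-c/h})$. Now (18) is at least $(1-C\delta)r$, which proves (2).

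*Step 4: discrete outliers.* Replace any $G$ by the empirical distribution of $N$ draws from it. After averaging over these draws, the law of the sample changes by at most $n^2/N$ in total variation. The loss is bounded, so letting $N\to\infty$ shows that the minimax risk is unchanged. ∎

## 5 Comparison with the Fourier Spline

### 5.1 Evaluation of the Constant

**Theorem 4.**

*(a) For every $s>1/2$, we have $0<\kappa_s<(s+1)/s$.*

*(b) For $1/2<s\le1$, let $N_s$ be the best constant in Nash's inequality $\|\phi\|^{4s+2}\le N_s\|D^s\phi\|^2\|\phi\|_1^{4s}$. Then*
$$B_s=A_s=\frac{2s}{2s+1}\Big(\frac{N_s}{2s+1}\Big)^{1/(2s)}.$$
*In particular, $\kappa_1=3/2$.*

*(c) $1.006\le\kappa_2\le1.246$.*

*Proof.* (a) Since $\bar B_s/c_s=(s+1)/s$, we must exclude $B_s=\bar B_s$. Put $\psi_1=1-E|\hat u|^2$ and $\psi_2=1-|E\hat u|^2$. Then $0\le\psi_1\le\psi_2\le1$ and $\operatorname{Var}\hat u=\psi_2-\psi_1$. Each $\psi_i$ has the form $c+\int(1-\cos\xi x)\,d\nu(x)$ with $c\ge0$ and $\nu\ge0$. Therefore
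$$\psi_i(\xi\pm\eta)\le2\psi_i(\xi)+2\psi_i(\eta).$$

Suppose the right side of (3) tends to $\bar B_s$ along a sequence. Then $\psi_1\to0$ and $\psi_2\to1$ in $L^1(0,1)$, while $\psi_2-\psi_1\to0$ in $L^1(1,3)$. Doubling twice gives $\psi_1\to0$ in $L^1(0,4)$, so $\psi_2\to0$ in $L^1(1,3)$. Average $\psi_2(\xi)\le2\psi_2(\xi+\eta)+2\psi_2(\eta)$ over $\eta\in(1,2)$. This gives $\psi_2\to0$ on $(0,1)$, a contradiction.

(b) For $s\le1$ we have $\|D^sw\|^2\ge\|D^sw_+\|^2+\|D^sw_-\|^2$. For $s=1$ this is an equality. For $s<1$ it follows from the representation of $\|D^sw\|^2$ as a multiple of $\iint|w(x)-w(x')|^2|x-x'|^{-1-2s}\,dx\,dx'$.

For $w=u_1-u_2$, both $w_+$ and $w_-$ have mass at most one. So $q(w)\le2A_s$, and (3) gives $B_s=A_s$. By dilation, $A_s=\max_{t\ge0}(t-t^{2s+1}/N_s)$, which is the stated formula. The sharp value $N_1=27/(16\pi^2)$ is due to Sz.-Nagy [16]; see also Carlen and Loss [3]. It gives $B_1=1/(2\pi)$, while $c_1=1/(3\pi)$.

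(c) For $\cos b\ne0$, define
$$\phi_b(x)=1-\frac{\cos x}{2\cos b}-\frac{\cosh x}{2\cosh b},\qquad\mu(b)=\int_{-b}^b\phi_b=2b-\tan b-\tanh b.$$
Then $\phi_b-\phi_b''''=1$, and $\phi_b=\phi_b''=0$ at $\pm b$. Also $2\phi_b'(b)=\tan b-\tanh b$. Let $b_1=2.36502\ldots$ and $b_2=3.92660\ldots$ be the roots in $(\pi/2,3\pi/2)$ of $\tan b=-\tanh b$ and $\tan b=\tanh b$, respectively.

*Lower bound.* The function $\phi=\phi_{b_2}$ decreases on $[0,b_2]$. On $[0,\pi]$ this is immediate. On $[\pi,b_2]$ it follows from $\phi'''<0$ and $\phi'(b_2)=\phi''(b_2)=0$. Extended by zero outside $[-b_2,b_2]$, it is thus a nonnegative $H^2$ function, with $q(\phi)=\int\phi=\mu(b_2)$. Normalizing its mass gives $B_2\ge1/\mu(b_2)>1/5.855$.

*Upper bound.* We claim that every nonnegative $v\in H^2(I)$ vanishing at the ends of a bounded interval $I$ satisfies
$$q_I(v):=\int_I(v^2-v''^2)\le\frac1{2b_1}\Big(\int_Iv\Big)^2.\tag{19}$$
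Splitting $w=u_1-u_2$ at its zeros then gives $q(w)\le1/b_1$. By (3), $B_2\le1/(2b_1)<1/4.73$. As $c_2=8/(15\pi)$, part (c) follows.

To prove (19), fix $\ell_0$. Let $\beta$ be the supremum of $q_I(v)$ over such $v$ with mass one and $|I|\le\ell_0$. We may assume $\beta>0$. Wirtinger's inequality gives $q_I\le0$ when $|I|\le\pi$. For $\pi\le|I|\le\ell_0$, we have $\|v\|^2\le\frac12\|v''\|^2+C\|v\|_1^2$. So a maximizer exists by weak compactness.

If the components of $\{v>0\}$ for this maximizer have masses $m_j$, then $\beta\le\beta\sum m_j^2$. Hence there is just one component. We may take it to be $I=(-b,b)$, with $b>\pi/2$.

The function $v$ maximizes $q_I(v)-\beta(\int v)^2$, so interior variations give $v-v''''=\beta$. For a variation $\eta$ vanishing at both ends, the first variation is $-2[v''\eta']_{-b}^b$. Taking $\eta\ge0$ gives $v''(\pm b)\le0$. At an end where $v'\ne0$, both signs of $\eta$ are admissible, so $v''=0$ there. At an end where $v'=0$, positivity gives $v''\ge0$, so again $v''=0$.

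These boundary conditions force $\cos b\ne0$ and show that the even part of $v$ is $\beta\phi_b$. Thus $\beta=1/\mu(b)$, and positivity gives $\tan b\le\tanh b$. If $b>3\pi/2$, then $\mu(b)\ge3\pi-2>2b_1$. Otherwise $b\in(\pi/2,b_2]$. On this interval, $\mu'=\tanh^2b-\tan^2b$ shows that the minimum of $\mu$ is $\mu(b_1)=2b_1$. This proves (19). ∎

### 5.2 Linear Fourier Filters

**Theorem 5.** *Let $\hat f$ multiply the coefficients of $P_n$ by any nonrandom square summable sequence $C_k$, which may depend on $n$ and $\epsilon$. Then*
$$\sup_{f\in\mathcal F,\,G}\mathbb E\|\hat f-f\|^2\ge(1-o(1))\,\Pi\Big(\frac1n+\frac{s+1}s\,\epsilon^2\Big)^{\frac{2s}{2s+1}}.$$

*Proof.* Define $h$ and $T$ by (4) with $\bar B_s$ in place of $B_s$. Take $G=\delta_0$, and let $\rho_k^2=(1-a_k)/(na_k)$. Define two functions $f^\pm$ of mean one by
$$(1-\epsilon)f_k^\pm=-\epsilon\pm i\rho_k\operatorname{sgn}k\qquad\text{for }\delta\le|2\pi hk|\le1-\delta,$$
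with all other nonconstant coefficients zero. They tend uniformly to one. By Riemann sums, $\sum a_k^2(\epsilon^2+\rho_k^2)\le(1-c)T$ over this band. So $f^\pm\in\mathcal F$ for large $n$.

In the band, the $k$-th coefficient of $P_n$ has mean $\pm i\rho_k\operatorname{sgn}k$ and variance $(1-\rho_k^2)/n$. Averaged over the two signs, the error at frequency $k$ is
$$\frac{\epsilon^2}{(1-\epsilon)^2}+\Big|C_k-\frac1{1-\epsilon}\Big|^2\rho_k^2+|C_k|^2\,\frac{1-\rho_k^2}n\ \ge\ \epsilon^2+(1-o(1))\frac{1-a_k}n.$$
Summing over the band and letting $\delta\to0$ gives the lower bound
$$(1-o(1))\,\frac{2s+1}{2s}\cdot\frac{c_s/n+\bar B_s\epsilon^2}{h},$$
which is the claim. ∎

**Remark.** By Theorems 3–5, no nonrandom choice of penalty makes the Fourier spline asymptotically minimax on $\mathcal F$ when $\liminf n\epsilon^2>0$. The same is true of Pinsker's filter. For $s=2$ and $n\epsilon^2\to\infty$, every such filter loses a factor of at least $(1.5/1.246)^{4/5}>1.15$.

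## 6 Discussions

### 6.1 Regarding the Constant for Smooth Densities

Relation (1) is explicit for every integer $s$. Relation (2) is proved for every $s>1/2$, but for $s>1$ we know $\kappa_s$ only through its variational definition and the bounds above. The argument for Theorem 4(b) fails at $s=2$ because $w_+$ need not lie in $H^2$. We conjecture, but have not proved, that $B_2=1/\mu(b_2)$, which would give $\kappa_2=1.0061\ldots$

### 6.2 Regarding the Estimator

The estimator uses $\epsilon$ and the parameters of the class. We make no claim about adaptation to them or about computing time. The residual in Lemma 1 does not involve the values of the outliers. The upper bounds therefore remain valid if these values are chosen after the clean observations have been seen.

## 7 Conclusion

The rate $n^{-4/5}$ of [1] has been sharpened to an exact minimax risk, in a model that includes the outliers, discontinuities and edges which motivated that paper. For smooth densities, outliers are asymptotically free if and only if their expected number is $o(\sqrt n)$, whatever the smoothness. With local features the condition becomes $o(n^{1/(2s+1)})$, which is $o(n^{1/5})$ for two derivatives. Beyond that point, each outlier adds $M/n$ to the minimax MISE, to first order.
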